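# The Optimal Rate for Scanning Changes in Conditional Distributions on Every Covariate Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie and Nicolae showed that their kernel statistic for changes in conditional distributions converges, at each fixed split, to a curve whose peak marks the change point and whose height is the size $\Delta$ of the change. Their theorem needs smoothness, small-ball and entropy conditions, and gives no rate under the alternative. We strengthen it in two ways. For the original statistic, we prove almost sure convergence uniformly over splits, without smoothness or entropy conditions, and we remove the entropy factor from the null rate. We then determine the best possible accuracy of any statistic for Hölder changes and an arbitrary covariate distribution. On every separable semi-metric space, the minimax uniform error over changes of size at most $r$ is of order $\min\{r,\varepsilon_n+\sqrt{r/n}\}$, where $\varepsilon_n$ is an explicit weighted packing quantity. The constants do not depend on the space or the sample size. Metric entropy does not determine this rate.

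## 1 Introduction

In a sequence of covariate–response pairs, the relation between the two variables can change while both marginal distributions stay fixed. Nie and Nicolae [1] proposed the KCD statistic for finding such changes. At every candidate split, it compares Nadaraya–Watson estimates of the conditional kernel mean on the two sides. The covariates may lie in a general semi-metric space.

Their main result [1, Theorem 5.1] treats a split at a fixed fraction $\rho$ of the sample. Under the alternative, the statistic converges almost surely to $\delta(\rho)\Delta$, where $\delta$ peaks at the change point. Under the null, their bound [1, Lemma D.2] has order $\psi/(n\,m(h))$. Here $m(h)$ is the probability of a ball whose radius is the bandwidth, and $\psi$ is the entropy of the space at a radius of order $\log n/n$. This leaves open which assumptions are needed and how accurately the curve can be estimated.

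Our contributions are as follows.

- **The original statistic.** KCD converges uniformly over splits without smoothness or entropy conditions. Its null order is $1/(n\,m(h))+\log n/n$, and the first term is unavoidable (Theorem 5.1).
- **A finite-sample rate.** A new statistic estimates the whole curve with error of order $\varepsilon_n+\sqrt{\Delta/n}$. It needs smoothness of the change only, two conditional moments, and no condition on the covariate distribution (Theorem 5.2).
- **Optimality on every space.** A matching lower bound holds separately for each covariate space, sample size and bound on $\Delta$ (Theorem 5.3). Spaces with identical packing numbers can have rates that differ by a factor $\log n$ (Proposition A.2).

Sections 2 and 3 give the problem and related work, Section 4 the statistic, and Section 5 the theory. Examples and proofs are in the appendices.

## 2 Problem Statement

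Let $(\mathcal X,d)$ be a separable semi-metric space: the triangle inequality holds, but distinct points may be at distance zero. We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\sim F_X$. The conditional law of $y_i$ given $x_i$ is $F^0_{Y|X}$ for $i\le\tau^*$ and $F^1_{Y|X}$ for $i>\tau^*$. Under the null the two laws coincide. Fix $0<\rho_0<\rho_1<1$, let $\mathcal T$ be the set of integers in $[n\rho_0,n\rho_1]$, and assume $\tau^*\in\mathcal T$.

Let $k_Y$ be a measurable positive definite kernel with separable reproducing kernel Hilbert space $\mathcal H$, and write $\phi(y)=k_Y(y,\cdot)$. Define
$$f_\alpha(x)=\int\phi\,dF^\alpha_{Y|X=x},\qquad g=f_0-f_1,\qquad \Delta=\mathbb E\|g(X)\|^2 .$$
A characteristic kernel targets conditional distributions (Task I of [1]). The linear kernel targets conditional expectations (Task II).

The average conditional mean up to time $t$, minus the average after $t$, equals $\delta_t^{1/2}g$, where
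$$\delta_t=\Big(\frac{n-\tau^*}{n-t}\Big)^2\ \ (t\le\tau^*),\qquad \delta_t=\Big(\frac{\tau^*}{t}\Big)^2\ \ (t\ge\tau^*).\tag{1}$$
Our target is the curve $(\delta_t\Delta)_{t\in\mathcal T}$. The KCD statistic is
$$\tilde\Delta_t=\frac1n\sum_{i=1}^n\|\hat f_{\{1,\dots,t\}}(x_i)-\hat f_{\{t+1,\dots,n\}}(x_i)\|^2,\qquad \hat f_I(x)=\frac{\sum_{l\in I}k_X(d(x,x_l)/h)\phi(y_l)}{\sum_{l\in I}k_X(d(x,x_l)/h)},\tag{2}$$
with $0/0=0$.

We write $\lesssim$ and $\asymp$ for inequality and equality up to constants. Unless stated otherwise, these depend only on $\rho_0,\rho_1$ and the Hölder exponent $b>0$ introduced below.

## 3 Related Work

**Change points and conditional discrepancies.** The proof in [1] uses sup-norm bounds for functional regression [2], which bring in the entropy. Our analysis of KCD works in $L^2$, as classical universal consistency proofs do [3]. The results of [4, 5] concern the location of a change rather than the curve $\delta_t\Delta$.

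The quantity $\Delta$ is a squared expected conditional maximum mean discrepancy. Chatterjee, Niu and Bhattacharya [6] estimate it consistently from paired responses with Euclidean covariates. Yan, Li and Zhang [7] study density-weighted versions. Song et al. [8] obtain minimax comparison tests when the candidate laws can be sampled at chosen covariates.

**Functionals under an unknown design.** The exponent $4b/(4b+q)$ for quadratic functionals in dimension $q$ goes back to [9]. Robins et al. [10] showed how smoothness of the covariate density enters the estimation of regression functionals. Recent work [11, 12] treats a constant variance under rough Euclidean designs.

Closest in technique is the work on treatment effects with $M$ covariate categories. Zeng et al. [13] proved a lower bound with the term $M/(n\log n)$, and Tan and Syrgkanis [14] report a matching polynomial estimator. Each of these results concerns a particular geometry. Our main contribution is a characterization for every space that is local in $\Delta$ and uniform over splits.

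**Borrowed ideas.** Polynomial bias correction and moment matching come from [15, 16], and random-sign priors from Ingster's work [17]. Products of two differences appear in [18], and separate samples for separate nuisance estimates in [19]. The nested partitions follow Christ [20].

## 4 Methodology

### 4.1 The critical level

Call $\varepsilon>0$ *hidden* if there are a finite set $S\subset\mathcal X$ and numbers $p_x\ge0$, $v_x\in(0,1]$ for $x\in S$ such that
$$v_x\le d(x,x')^{2b}\ \ (x'\in S\setminus\{x\}),\qquad np_x\log(1+n\varepsilon v_x)\le1,\qquad \sum_xp_x\le1,\qquad\sum_xp_xv_x\ge\varepsilon.\tag{3}$$
Define
$$\varepsilon_n=\sup\{\varepsilon:\varepsilon\text{ is hidden}\}.$$
Every positive number below a hidden level is hidden. We have $\varepsilon_n\le1$, and a singleton $S$ shows $\varepsilon_n\ge1/n$.

Intuitively, $v_x$ is the squared change that a Hölder function can place at $x$ independently of the other sites. The second constraint limits the probability that $x$ can carry before its contribution to $\Delta$ can be estimated.

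### 4.2 The statistic

Assume $n\ge36$. Set
$$\varepsilon=2\varepsilon_n,\qquad \nu=\lfloor n/3\rfloor,\qquad h_j=4^{-j},\qquad u_j=(h_j/6)^{2b},\qquad z_j=n\varepsilon u_j.$$
Let $J$ be the number of $j\ge1$ with $u_j\ge\varepsilon$. Let $L-1$ be the number of $j\in\{1,\dots,J\}$ with $z_j\ge1$.

**Partitions.** Choose $C_1\subset\dots\subset C_J\subset\mathcal X$, where $C_j$ is maximal subject to having pairwise distances at least $h_j$. These sets are finite by Lemma B.2. Send each $x$ to its nearest point in $C_J$, that point to its nearest point in $C_{J-1}$, and so on, breaking ties by a fixed order. Grouping points by their image in $C_j$ gives nested Borel partitions $\mathcal Q_j$. Put $\mathcal Q_0=\{\mathcal X\}$. We retain the levels
$$\mathcal P_j=\mathcal Q_j\quad(0\le j<L),\qquad \mathcal P_L=\mathcal Q_J .$$
Cells at different levels are regarded as distinct. Set $K_j=1+\lfloor(\log z_j)/200\rfloor$ for $1\le j<L$, and $K_L=1$. Since $z_j\le n$ for $1\le j\le J$, we have $\nu\ge12K_j$.

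**Weights.** Let $F_K$ be the polynomial of degree $K-1$ with $F_K(\sin^2\theta)=\sin^2(K\theta)/(K^2\sin^2\theta)$. With $D=3K-2$ and $c=\nu-D+(K^2-1)\nu/(12K)$, define numbers $a_K(0),\dots,a_K(\nu)$ by the polynomial identity
$$T_K(p):=(1-p)^{\nu-D}F_K\Big(\frac{\nu p}{12K}\Big)^3(1+cp)=\sum_{k=0}^\nu(1-a_K(k))\binom\nu kp^k(1-p)^{\nu-k}.\tag{4}$$
These weights use sparsely occupied cells to compensate for cells with fewer than two observations.

**Quadratic form.** Shuffle the observations uniformly at random and take the first three blocks of size $\nu$. The first block contains the *anchors*. The second supplies the *references* at even levels, and the third at odd levels. For an anchor $i$, let $\mathcal N_j(i)$ be the set of level-$j$ references in its $\mathcal P_j$-cell, and let $n_j(i)=|\mathcal N_j(i)|$. For $Z\in\mathcal H^n$, define
$$H_j(i)=\frac{1}{n_j(i)(n_j(i)-1)}\sum_{k\ne l\in\mathcal N_j(i)}\big(\langle Z_i,Z_k\rangle+\langle Z_i,Z_l\rangle-\langle Z_k,Z_l\rangle\big),$$
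with $H_j(i)=0$ if $n_j(i)<2$. Put $c_j(i)=a_{K_j}(n_j(i))\,a_{K_j}(n_{j-1}(i))$ and
$$[Z,Z]=\frac1\nu\sum_{i\text{ anchor}}\Big\{H_0(i)+\sum_{j=1}^Lc_j(i)\big(H_j(i)-H_{j-1}(i)\big)\Big\}=\sum_{k\ne l}W_{kl}\langle Z_k,Z_l\rangle.\tag{5}$$
The matrix $W$ is symmetric, has zero diagonal, and depends only on the shuffled covariates.

---

**Algorithm 1** Multiscale KCD.

**input:** observations $\{(x_i,y_i)\}_{i=1}^n$, space $(\mathcal X,d)$, exponent $b$.
**output:** the curve $(\hat\Delta_t)_{t\in\mathcal T}$.
**pre-compute:** the partitions, the shuffle, and the matrix $W$ in (5).
**for** $t\in\mathcal T$:

1. Give an observation the multiplier $s_k(t)=n/t$ if its original time is at most $t$, and $s_k(t)=-n/(n-t)$ otherwise.
2. Set $\hat\Delta_t=\sum_{k\ne l}W_{kl}\,s_k(t)s_l(t)\,k_Y(y_k,y_l)$.

---

## 5 Theory

### 5.1 The original statistic

In this subsection the distributions are fixed, and constants may depend on those in the assumptions.

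**Assumption 1.** *The measurable function $k_X:[0,\infty)\to[0,1]$ vanishes on $(1,\infty)$, and $k_X(0)>0$. There are $c_1,c_2>0$ and a positive function $m$ such that, for all $x$ and all bandwidths used,*
$$\mathbb E\,k_X(d(x,X)/h)\ge c_1m(h),\qquad \mathbb P(d(x,X)\le h)\le c_2m(h).$$

**Assumption 2.** *For some $c_3>0$, $\sup_x\mathbb E[e^{c_3\|\phi(Y)\|}\mid X=x]<\infty$ under both conditional laws.*

**Theorem 5.1.** *Suppose Assumptions 1 and 2 hold and $h=h_n\to0$. Suppose either that $n\,m(h)/\log n\to\infty$, or that $k_Y$ is bounded and $n\,m(h)\to\infty$.*

*(1) Under the null, almost surely,*
$$\max_{t\in\mathcal T}\tilde\Delta_t=O\Big(\frac1{n\,m(h)}+\frac{\log n}n\Big).$$

*(2) Under the alternative, $\max_{t\in\mathcal T}|\tilde\Delta_t-\delta_t\Delta|\to0$ almost surely.*

*(3) Under the null, if $\mathbb E[\|\phi(Y)-f_0(X)\|^2\mid X]\ge c_4>0$, then $\mathbb E\tilde\Delta_t\gtrsim1/(1+n\,m(h))$ for all $t\in\mathcal T$. This part needs no condition on the bandwidth sequence.*

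*Proof.* See Section B.1. □

**Remark 5.1.** Theorem 5.1 keeps a small-ball condition and a tail condition, but drops the Hölder and entropy conditions of [1]. The removed factor $\psi$ has order $\log n$ on a Euclidean cube, and can exceed $n$ in infinite dimensions. For bounded $k_Y$ the statistic is bounded, so part (3) shows that $n\,m(h)\to\infty$ is also necessary for consistency.

### 5.2 The optimal rate

We now drop Assumptions 1 and 2.

**Assumption 3.** *$\mathbb E[k_Y(Y,Y)\mid X=x]\le1$ for all $x$, under both conditional laws.*

**Assumption 4.** *$\|g(x)-g(x')\|\le d(x,x')^b$ for $F_X\otimes F_X$-almost all $(x,x')$.*

Other constants in these assumptions are absorbed by rescaling $k_Y$ and $d$. Neither $f_0$ nor $f_1$ needs to be continuous.

**Theorem 5.2.** *Suppose Assumptions 3 and 4 hold and $n\ge36$. For every $(\mathcal X,d)$ and every $F_X$, Algorithm 1 satisfies the following.*

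*(1) Under the null, $\mathbb E\max_{t\in\mathcal T}|\hat\Delta_t|\lesssim\min\{\varepsilon_n,n^{-1/3}\}$.*

*(2) Under the alternative, $\mathbb E\max_{t\in\mathcal T}|\hat\Delta_t-\delta_t\Delta|\lesssim\varepsilon_n+\sqrt{\Delta/n}$.*

*Proof.* See Section B.2. □

Let $\mathcal M(r)$ be the class of models satisfying Assumptions 3 and 4 and $\Delta\le r$.

**Theorem 5.3.** *Suppose there are responses $y_\pm$ with $\|\phi(y_\pm)\|\le1$ and $\gamma=\|\phi(y_+)-\phi(y_-)\|/2>0$. For every $(\mathcal X,d)$, every $n\ge36$ and every $r\in(0,1]$,*
$$\inf_{\check\Delta}\ \sup_{\mathcal M(r)}\ \mathbb E\max_{t\in\mathcal T}|\check\Delta_t-\delta_t\Delta|\ \asymp\ \min\Big\{r,\ \varepsilon_n+\sqrt{r/n}\Big\}.$$
*The infimum is over all, possibly randomized, statistics. The constants depend only on $b,\rho_0,\rho_1,\gamma$. The lower bound holds even if $\tau^*$ is known.*

*Proof.* See Section B.3. □

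**Remark 5.2.** Uniformity in $t$ yields localization. By (1), $t(n-t)\delta_t/n^2$ falls below its maximum by at least a constant times $|t-\tau^*|/n$. Hence, for $\Delta>0$, a maximizer $\hat\tau$ of $t(n-t)\hat\Delta_t$ satisfies
$$|\hat\tau-\tau^*|/n\lesssim\Delta^{-1}\max_t|\hat\Delta_t-\delta_t\Delta|.$$
The same argument and Theorem 5.1 give $(\hat\tau-\tau^*)/n\to0$ almost surely when $\tilde\Delta_t$ is used.

## 6 Discussion

Theorem 5.3 determines, up to constants, how accurately the limit curve of [1] can be estimated on any covariate space. The lower bound ranges over all covariate distributions, so faster rates may be possible under a small-ball condition. Algorithm 1 uses knowledge of the space and of the Hölder parameters. Its constants are large, and we make no claim about its practical performance. We also do not claim that the localization bound in Remark 5.2 is optimal.

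## A Additional Theoretical Results

This section evaluates $\varepsilon_n$ in examples. Let $M(h)$ be the supremum of the sizes of subsets of $\mathcal X$ with pairwise distances at least $h$.

**Proposition A.1.** *The following hold, with constants that may depend on the hypotheses.*

*(1) $\varepsilon_n\to0$ if and only if $\mathcal X$ is totally bounded.*

*(2) If $\log M(h)\asymp h^{-q}$ as $h\to0$, then $\varepsilon_n\asymp(\log n)^{-2b/q}$.*

*(3) If $M(h)\asymp h^{-q}$ as $h\to0$, then $\varepsilon_n\asymp n^{-4b/(4b+q)}+(n\log n)^{-2b/q}$.*

*(4) For $M\ge2$ points at mutual distance one, $\varepsilon_n\asymp\min\{1,M/(n\log M)\}$.*

*Proof.* Equal weights and $v_x=\varepsilon$ show that $\varepsilon\le1$ is hidden whenever
$$M(\varepsilon^{1/(2b)})\ge n\log(1+n\varepsilon^2).$$
This gives the lower bounds in (1)–(3), since the logarithm is at most $\min\{n\varepsilon^2,\log(1+n)\}$.

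Conversely, any hidden $\varepsilon$ satisfies
$$\frac\varepsilon2\le\sum_{x:\,v_x>\varepsilon/2}\frac{v_x}{n\log(1+n\varepsilon v_x)},\qquad \#\{x:v_x\ge v\}\le M(v^{1/(2b)}).$$
Each summand increases with $v_x$. For $\varepsilon\ge1/n$ we obtain $n\varepsilon\lesssim M((\varepsilon/2)^{1/(2b)})$, which completes (1) and (2).

For (3), put $\beta=q/(2b)$ and group the $v_x$ dyadically. If $\beta\le2$, use $1/\log(1+z)\le1+1/z$ and $v^{1-\beta}\le v^{-\beta/2}$ to get
$$\varepsilon\lesssim\varepsilon^{-\beta/2}/n+\varepsilon^{-\beta-1}/n^2.$$
Thus $\varepsilon\lesssim n^{-2/(2+\beta)}$. If $\beta>2$ and $\varepsilon\ge(n\log n)^{-1/\beta}$, all the logarithms are $\gtrsim\log n$. Then $\varepsilon\lesssim\varepsilon^{1-\beta}/(n\log n)$, as required.

In (4), $\varepsilon$ is hidden exactly when $\varepsilon\le1$ and $n\varepsilon\log(1+n\varepsilon)\le M$. □

**Proposition A.2.** *Let $b=1/2$ and $n=16^k$, $k\ge2$. There are two finite metric spaces with the same function $M(\cdot)$ such that $\varepsilon_n\lesssim n^{-1/4}/\log n$ for the first and $\varepsilon_n\gtrsim n^{-1/4}$ for the second.*

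*Proof.* Put $N=8^k$. Consider forests with $N2^j$ nodes at level $j=0,\dots,k$. The points are the nodes at level $k$. Two points are at distance $2^{-j}$ if $j$ is the first level at which their ancestors differ. In the first forest, every node above level $k$ has two children. In the second, the level-$(j-1)$ node on one fixed path has $N2^{j-1}+1$ children, and all other nodes above level $k$ have one. The packing numbers agree because the level sizes agree.

In the first space, let $j_x$ be the first level at which the ancestor of $x\in S$ has no other descendant in $S$. Then $v_x\le2^{-j_x}$, and counting leaves gives $\sum_x2^{-j_x}\le N$. By (3) and the monotonicity used above, $\varepsilon\le N/(n\log(1+n\varepsilon2^{-k}))$. This forces $\varepsilon\lesssim N/(n\log n)$.

The second space contains disjoint groups of $N2^{j-1}$ points, $1\le j\le k$, in which each point is at distance at least $2^{-j}$ from all others. Give these points $v_x=2^{-j}$ and $p_x=1/(n\log(1+n))$. Then $kN/(2n\log(1+n))\asymp N/n$ is hidden. □

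## B Technical Proofs

**Notations.** For a random vector, $\|\cdot\|_s$ is the $L^s(\mathbb P)$ norm of its norm. For functions on $\mathcal X$, $|\cdot|_X$ and $|\cdot|_n$ are the $L^2$ norms under $F_X$ and the empirical covariate distribution. The Frobenius norm is $\|\cdot\|_F$.

Besides textbook inequalities, we use two results, valid for $s\ge2$ with absolute constants. First, for independent $V_k$, an independent copy $(V'_k)$ and Banach-valued functions $\psi_{kl}$, decoupling [21] gives
$$\Big\|\sum_{k\ne l}\psi_{kl}(V_k,V_l)\Big\|_s\lesssim\Big\|\sum_{k\ne l}\psi_{kl}(V_k,V_l')\Big\|_s.\tag{6}$$
Second, for independent centered Hilbert-valued $\xi_l$, the moment form of Talagrand's inequality [22] gives
$$\Big\|\sum_l\xi_l\Big\|_s\lesssim\Big(\sum_l\mathbb E\|\xi_l\|^2\Big)^{1/2}+\Big(s\sup_{\|u\|\le1}\sum_l\mathbb E\langle u,\xi_l\rangle^2\Big)^{1/2}+s\big\|\max_l\|\xi_l\|\big\|_s.\tag{7}$$
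Applied to randomly signed multiples of orthonormal vectors, (7) shows that independent $V_i\ge0$ satisfy
$$\Big\|\Big(\frac1n\sum_iV_i^2\Big)^{1/2}\Big\|_s\lesssim\Big(\frac1n\sum_i\mathbb EV_i^2\Big)^{1/2}+\frac s{\sqrt n}\big\|\max_iV_i\big\|_s.\tag{8}$$

### B.1 Proof of Theorem 5.1

*Proof.* Write $m=m(h)\lesssim1$ and $\kappa(x,x')=k_X(d(x,x')/h)/\mathbb Ek_X(d(x,X)/h)$. Assumption 1 gives
$$\kappa\lesssim1/m,\qquad\int\kappa(x,x')\,dF_X(x')=1,\qquad\int\kappa(x,x')\,dF_X(x)\lesssim1.$$
By the Schur test, the integral operators $\mathsf A_h$ with kernel $\kappa$ are uniformly bounded on Hilbert-valued $L^2(F_X)$.

Let $I$ be one side of a split in $\mathcal T$, so that $|I|\asymp n$. Put $\omega_l=(\phi(y_l),1)\in\mathcal H\oplus\mathbb R$ and, for fixed $x$,
$$\psi_l(x)=\kappa(x,x_l)\omega_l-\mathbb E[\kappa(x,x_l)\omega_l],\qquad e=|I|^{-1}\sum_{l\in I}\psi_l.$$
Take $s=4\log n$ and $nm\ge1$. We first show that
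$$\big\||e|_n\big\|_s\lesssim r_n:=(nm)^{-1/2}+(\log n/n)^{1/2}.\tag{9}$$
A maximum of $n$ variables costs only the bounded factor $n^{1/s}$ in $L^s$. In particular, Assumption 2 gives $\|\max_l\|\omega_l\|\|_s\lesssim s$.

For fixed $x$ we have $\mathbb E\|\psi_l(x)\|^2\lesssim1/m$ and $\|\psi_l(x)\|\lesssim\|\omega_l\|/m$. So (7) gives $\|e(x)\|_s\lesssim s^2(nm)^{-1/2}$.

In $L^2(F_X)$ we have $|\psi_l|_X\lesssim\|\omega_l\|/\sqrt m$ and
$$\mathbb E\langle u,\psi_l\rangle^2\le\mathbb E\big[\|\omega_l\|^2\|\mathsf A_h^*u(x_l)\|^2\big]\lesssim|u|_X^2.$$
So (7) also gives
$$\big\||e|_X\big\|_s\lesssim(nm)^{-1/2}+(s/n)^{1/2}+s^2/(n\sqrt m)\lesssim r_n.$$

Now consider the vector $(e(x_i))_{i\le n}$. Its terms with $l=i$ have norm $\lesssim\|\omega_i\|/(nm)$, and by (8) they contribute $O(1/(nm))$ to (9). The remaining terms form a vector-valued sum as in (6), so we may replace the evaluation points by independent copies $x_i'$. Restoring the terms $l=i$ again costs $O(1/(nm))$. Applying (8) conditionally on the data, with $V_i=\|e(x_i')\|$, bounds the result by a constant times
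$$\big\||e|_X\big\|_s+s^3n^{-1/2}(nm)^{-1/2}\lesssim r_n.$$
This proves (9). Markov's inequality, a union bound over at most $2n$ sets $I$, and the Borel–Cantelli lemma give $\max_I|e|_n=O(r_n)$ almost surely.

Write $e=(e^{(1)},e^{(2)})$. Let $\bar f_I$ be the average over $l\in I$ of $\mathsf A_hf_\alpha$, where $\alpha=\mathbf 1\{l>\tau^*\}$. Then
$$\hat f_I-\bar f_I=e^{(1)}-\hat f_Ie^{(2)},\qquad(1+e^{(2)})(\hat f_I-\bar f_I)=e^{(1)}-\bar f_Ie^{(2)}.$$
If $k_Y$ is bounded, so is $\hat f_I$, and the first identity gives $|\hat f_I-\bar f_I|_n\lesssim|e|_n$. Otherwise $nm/\log n\to\infty$. Chernoff's bound, conditionally on $x_i$, gives $\mathbb P(1+e^{(2)}(x_i)<1/2)\le\exp(-c\,nm)$ for some $c>0$ and large $n$. Almost surely, for large $n$ none of these at most $2n^2$ events occurs, and the second identity gives the same bound. In both cases (1) yields
$$\max_t\big|\tilde\Delta_t^{1/2}-\delta_t^{1/2}|\mathsf A_hg|_n\big|=O(r_n)\quad\text{almost surely}.$$
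Taking $g=0$ proves part (1).

The functions $\mathsf A_hg$ are uniformly bounded, so Hoeffding's inequality gives $|\mathsf A_hg|_n^2-|\mathsf A_hg|_X^2\to0$ almost surely. Also $\mathsf A_hg\to g$ in $L^2(F_X)$. Indeed, this holds for bounded Lipschitz functions, which are dense, and the operators are uniformly bounded. Part (2) follows.

For part (3), condition on the covariates. The two estimates at $x_i$ are independent. The one whose index set contains $i$ has weights that sum to one and are supported on at most $N_i=\#\{l:d(x_i,x_l)\le h\}$ observations. Its variance is therefore at least $c_4/N_i$. Jensen's inequality and $\mathbb EN_i\le1+c_2nm$ finish the proof. □

### B.2 Proof of Theorem 5.2

In this subsection $x_1,\dots,x_n$ are the shuffled covariates. We identify $g$ with the vector $(g(x_k))_k$, and likewise $f_\alpha$. We extend (5) bilinearly and put $Q=[g,g]$ and $N_j=|\mathcal P_j|$. Assumption 3 gives $\|f_\alpha(x)\|\le1$ and $\|g(x)\|\le2$.

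*Proof.* Let $\Sigma=n^{-1}\sum_{j=1}^L2^{26K_j}\sqrt{N_j}$. By Lemma B.3,
$$\mathbb E\max_t|\hat\Delta_t-\delta_t\Delta|\lesssim\mathbb E\|W\|_F+\mathbb E\|Wg\|+\mathbb E|Q-\mathbb EQ|+|\mathbb EQ-\Delta|.$$
Lemmas B.4 and B.5 bound the right side by a constant times $\Sigma+\varepsilon+\sqrt{\Delta/n}$. Under the null only the first term remains, and it is $\lesssim\Sigma$. Lemma B.2(3) completes both parts. □

**Lemma B.1.** *Let $\nu\ge12K$. Then $a_K(0)=a_K(1)=0$, $a_K(k)=1$ for $k>3K-2$, and $|a_K|\le2^{12K-1}$. For $p\in[0,1]$,*
$$\mathbb E\,a_K(\mathrm{Bin}(\nu,p))=1-T_K(p),\qquad|T_K(p)|\lesssim(1+\nu Kp)^{-2}.$$

*Proof.* The expectation formula is (4). Since $F_K(0)=1$ and $F_K'(0)=-(K^2-1)/3$, the choice of $c$ gives $T_K(0)=1$ and $T_K'(0)=0$. Hence $a_K(0)=a_K(1)=0$.

The roots of $F_K$ are $\sin^2(\pi l/K)$, $1\le l<K$, and its leading coefficient has modulus $4^{K-1}/K^2$. Its absolute coefficients therefore sum to at most $8^{K-1}/K^2$, and $|F_K(y)|\le(4y)^{K-1}$ for $y\ge1$.

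Put $y=\nu p/(12K)$. Since $0\le c\le2\nu K$, we can write $F_K(y)^3(1+cp)=\sum_{l\le D}b_ly^l$ with $\sum_l|b_l|\le25\cdot8^{3K-3}$. Multiplying the $l$th term by $(p+(1-p))^{D-l}$ shows that $a_K(k)=1$ for $k>D$ and
$$1-a_K(k)=\binom\nu k^{-1}\sum_{l\le k}b_l\Big(\frac\nu{12K}\Big)^l\binom{D-l}{k-l}\qquad(k\le D).$$
For $l\le k\le D$ we have $\binom\nu k\ge(\nu/(12K))^l$. Thus $|1-a_K(k)|\le2^D\cdot25\cdot8^{3K-3}\le2^{12K-6}$.

Finally, let $w=\nu Kp=12K^2y$. For $y\le1$ we have $0\le F_K(y)\le\min\{1,1/(K^2y)\}$, so
$$|T_K(p)|\le(1+2w)\min\{1,12/w\}^3.$$
For $y>1$ we have $(1-p)^{\nu-D}\le e^{-6Ky}$ and $(4y)^3\le e^{5y}$. Hence $|T_K(p)|\le(1+2w)e^{-Ky}$, where $w\le12(Ky)^2$. Both bounds are $\lesssim(1+w)^{-2}$. □

**Lemma B.2.** *The sets $C_j$ are finite. With $\pi_j=1/(n\log(1+z_j))$, the following hold.*

*(1) For almost all pairs in a cell of $\mathcal Q_j$, $\|g(x)-g(x')\|^2\lesssim u_j$. Also $u_J\lesssim\varepsilon$.*

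*(2) If disjoint cells $A\in\mathcal Q_{j(A)}$, $1\le j(A)\le J$, have weights $0\le q_A\le\pi_{j(A)}$ with sum at most one, then $\sum_Aq_Au_{j(A)}<\varepsilon$.*

*(3) $N_L\le n^2\varepsilon^2$ and $\Sigma\lesssim\min\{\varepsilon,n^{-1/3}\}$.*

*Proof.* The level $\varepsilon=2\varepsilon_n$ is not hidden. Take $N$ points at pairwise distances at least $h_j$, where $1\le j\le J$. Setting $v_x=u_j$ and $p_x=\min\{\pi_j,1/N\}$ in (3) shows that $\min\{N\pi_j,1\}u_j<\varepsilon\le u_j$. Therefore
$$N\le\frac{\varepsilon}{\pi_ju_j}=n^2\varepsilon^2\,\frac{\log(1+z_j)}{z_j}\le\min\{n^2\varepsilon^2,\ n\log(1+n)\}.\tag{10}$$
In particular, $C_j$ is finite.

Each point lies within distance less than $\sum_{l\ge j}h_l=4h_j/3$ of its image in $C_j$. This proves the first claim of (1) for $j\ge1$. For $j=0$ use $\|g\|\le2$. The second claim follows from $u_{J+1}<\varepsilon$.

The cell of $x'\in C_j$ contains the open ball of radius $h_j/6$ around $x'$. This is clear for $j=J$. For $j<J$, a point of that ball has its image in $C_{j+1}$ within distance less than $h_j/6+h_j/3=h_j/2$ of $x'$, so that image is sent to $x'$. The centers of disjoint cells thus satisfy the first constraint of (3) with $v=u_{j(A)}$. Since $\varepsilon$ is not hidden, (2) follows.

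The bound on $N_L$ is (10), or $n\varepsilon\ge1$ if $J=0$. For $1\le j<L$, the $z_j\ge1$ form a geometric sequence, and $2^{26K_j}\lesssim z_j^{1/8}$. By (10),
$$\Sigma\lesssim\varepsilon+\varepsilon\sum_{1\le j<L}z_j^{-3/8}\sqrt{\log(1+z_j)}\lesssim\varepsilon.$$
Using instead $N_j\le n\log(1+n)$ and $z_j\le n$ gives $\Sigma\lesssim n^{-3/8}\sqrt{\log n}\lesssim n^{-1/3}$. □

**Lemma B.3.** *Conditionally on the shuffled covariates,*
$$\mathbb E\max_{t\in\mathcal T}|\hat\Delta_t-\delta_tQ|\lesssim\|W\|_F+\|Wg\|.$$

*Proof.* The shuffled covariates are independent of the shuffle. We can therefore realize the original time of observation $k$ as the rank of $U_k$, where $U_1,\dots,U_n$ are independent and uniform on $[0,1]$. Independently draw $Y_k^\alpha\sim F^\alpha_{Y|X=x_k}$ and put $\phi_k^\alpha=\phi(Y_k^\alpha)$. The observed response is $Y_k^0$ if the rank is at most $\tau^*$, and $Y_k^1$ otherwise.

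Let $I_k(i)=\mathbf 1\{U_k\le U_{(i)}\}$, where $U_{(i)}$ is the $i$th order statistic. Then $\hat\Delta_t=[Z,Z]$ with
$$\begin{aligned}Z_k={}&\frac nt\Big\{I_k(t\wedge\tau^*)\phi_k^0+\big(I_k(t)-I_k(t\wedge\tau^*)\big)\phi_k^1\Big\}\\&-\frac n{n-t}\Big\{\big(I_k(\tau^*)-I_k(t\wedge\tau^*)\big)\phi_k^0+\big(I_k(n)-I_k(t\vee\tau^*)\big)\phi_k^1\Big\}.\end{aligned}$$
Define the centered processes $\xi_k^\alpha(u)=\mathbf 1\{U_k\le u\}\phi_k^\alpha-uf_\alpha(x_k)$, which are independent across $k$. Put $\eta=\max_i|U_{(i)}-i/n|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\eta^2\lesssim1/n$. Substitution yields
$$Z=\delta_t^{1/2}g+\Xi+\eta_0f_0+\eta_1f_1,\qquad|\eta_0|+|\eta_1|\lesssim\eta,\tag{11}$$
where $\Xi$ is a combination, with bounded coefficients, of at most seven vectors $\xi^\alpha(u)$ at random arguments $u$.

We claim that, for fixed $a\in\mathcal H^n$,
$$\Big\|\sup_u|[\xi^\alpha(u),a]|\Big\|_2\lesssim\|Wa\|,\qquad\Big\|\sup_{u,u'}|[\xi^\alpha(u),\xi^\beta(u')]|\Big\|_2\lesssim\|W\|_F.\tag{12}$$
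By right-continuity it suffices to treat finite sets of arguments.

For the first bound, symmetrize with random signs $\sigma_k$. This produces $\sum_k\sigma_k\mathbf 1\{U_k\le u\}\langle\phi_k^\alpha,(Wa)_k\rangle$. Condition on everything but the signs, order the terms by $U_k$, and apply Doob's inequality and Assumption 3.

For the second bound, apply (6) and symmetrize in each of the two samples. This produces
$$\sum_{k,l}\sigma_k\sigma_l'W_{kl}\langle\phi_k^\alpha,\phi_l'^\beta\rangle\mathbf 1\{U_k\le u,\ U_l'\le u'\}.$$
Given everything but $\sigma$, the supremum over $u'$ of its absolute value is a submartingale in $u$. Applying Doob's inequality in $u$ and then in $u'$ bounds the second moment of the full supremum by
$$16\sum_{k,l}W_{kl}^2\,\mathbb E\langle\phi_k^\alpha,\phi_l'^\beta\rangle^2\le16\|W\|_F^2.$$
This proves (12).

Now expand $[Z,Z]-\delta_tQ$ using (11). The terms $[\Xi,\Xi]$ and $[\Xi,g]$ are controlled by (12). Uniformly in $t$, the other terms are bounded by constants times
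$$\eta\sup_u|[\xi^\alpha(u),f_\beta]|,\qquad\eta\sqrt n\,\|Wg\|,\qquad\eta^2n\|W\|_F.$$
Their expectations have the required order, by Cauchy–Schwarz, (12) and $\|Wf_\beta\|\le\sqrt n\|W\|_F$. □

**Lemma B.4.** *$|\mathbb EQ-\Delta|\lesssim\varepsilon$.*

*Proof.* Ignore cells of probability zero. For $A\in\mathcal P_j$, let $p_A=F_X(A)$ and $g_A=\mathbb E[g(X)\mid X\in A]$, and let $A'\in\mathcal P_{j-1}$ be its parent. Given $x_i\in A$ and the count $n_j(i)\ge2$, the mean of $H_j(i)$ at $Z=g$ is $2\langle g(x_i),g_A\rangle-\|g_A\|^2$. Consecutive levels use independent reference blocks. Applying Lemma B.1 and averaging over $x_i$ therefore gives
$$\mathbb EQ=\|g_{\mathcal X}\|^2+\sum_{j=1}^L\sum_{A\in\mathcal P_j}p_A\big(1-T_{K_j}(p_A)\big)\big(1-T_{K_j}(p_{A'})\big)\|g_A-g_{A'}\|^2.$$
If each $T_{K_j}$ is replaced by zero, the right side becomes $\sum_{A\in\mathcal P_L}p_A\|g_A\|^2$. By Lemma B.2(1), this is within $O(\varepsilon)$ of $\Delta$. Since $p_{A'}\ge p_A$, it remains to bound
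$$\sum_{j=1}^L\sum_{A\in\mathcal P_j}\frac{p_A\|g_A-g_{A'}\|^2}{(1+\nu K_jp_A)^2}.\tag{13}$$

The level $j=L$ contributes zero if $J=L-1$. Otherwise $z_L<1$, so $\|g_A-g_{A'}\|^2\lesssim u_{L-1}\lesssim1/(n\varepsilon)$. The level then contributes $\lesssim N_L/(n^2\varepsilon)\le\varepsilon$.

For $1\le j<L$ we have $\|g_A-g_{A'}\|^2\lesssim u_j$ and $\nu K_j\gtrsim1/\pi_j$. Fix $s\ge1$. Among the cells at these levels with $p_A\le s\pi_j$, select those that have no ancestor with the same property. The selected cells are disjoint, and every cell with the property is one of them or a descendant. Since $u_j$ decreases geometrically, Lemma B.2(2) with $q_A=p_A/s$ gives
$$\sum_{1\le j<L}\sum_{A\in\mathcal P_j}p_Au_j\mathbf 1\{p_A\le s\pi_j\}\lesssim\sum_{A\text{ selected}}p_Au_{j(A)}\le s\varepsilon.$$
Finally, $(1+y)^{-2}\le4\sum_{l\ge0}4^{-l}\mathbf 1\{y\le2^l\}$ for $y\ge0$. These levels thus contribute $\lesssim\sum_l4^{-l}2^l\varepsilon\lesssim\varepsilon$ to (13). □

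**Lemma B.5.** *We have*
$$\mathbb E\|W\|_F\lesssim\Sigma,\qquad\mathbb E\|Wg\|\lesssim\Sigma+\sqrt{\Delta/n},\qquad\mathbb E|Q-\mathbb EQ|\lesssim\Sigma+\varepsilon+\sqrt{\Delta/n}.$$

*Proof.* **Counts.** For $A\in\mathcal P_j$, let $m_A$ and $n_A$ count its anchors and its level-$j$ references. They are independent $\mathrm{Bin}(\nu,p_A)$ variables. Put $\zeta_A=1+m_A\mathbf 1\{m_A>2n_A\}$. Since $e^{0.2}+e^{-0.3}<2$,
$$\mathbb E\big[e^{m_A/20}\mathbf 1\{m_A>2n_A\}\big]\le\mathbb Ee^{0.2m_A-0.3n_A}\le1.$$
Hence $\Theta_j=\sum_{A\in\mathcal P_j\cup\mathcal P_{j-1}}\zeta_A^2$ satisfies $\mathbb E\Theta_j\lesssim N_j$. For $n_A\ge1$ and $0\le\ell\le m_A$,
$$m_A/n_A\le2\zeta_A,\qquad\ell^2/n_A\le2\ell+\zeta_A^2.\tag{14}$$

Put $w_i^j=2^{-24K_j}(c_j(i)-1)\in[-1,1]$. This vanishes unless anchor $i$ lies in a cell $A\in\mathcal P_j\cup\mathcal P_{j-1}$ with $n_A\le3K_j$. Such a cell has $m_A\le6K_j\zeta_A$. So $w^j$ has at most $6K_j\Theta_j$ nonzero entries.

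**Matrix norms.** For weights $|w_i|\le1$, let $V_j(w)$ be the symmetric matrix of the form $\sum_iw_iH_j(i)$. Telescoping (5) gives
$$\nu W=V_L(\mathbf 1)+\sum_{j=1}^L2^{24K_j}\big(V_j(w^j)-V_{j-1}(w^j)\big).\tag{15}$$
The matrix $V_j(w)$ is block diagonal over the cells with $n_A\ge2$. Let $\ell_A$ count the anchors in $A$ with $w_i\ne0$. The anchor–reference entries of the block are $w_i/n_A$. The off-diagonal reference–reference entries have modulus at most $\ell_A/(n_A(n_A-1))$. All other entries vanish.

By (14), the block has squared Frobenius norm $\lesssim\zeta_A^2$. Summing absolute values along rows, its contribution to $\|V_j(w)g\|^2$ is $\lesssim\ell_A+\ell_A^2/n_A\lesssim\ell_A+\zeta_A^2$. Thus each of $V=V_j(w^j)$ and $V=V_{j-1}(w^j)$ satisfies
$$\|V\|_F^2\lesssim\Theta_j,\qquad\|Vg\|^2\lesssim K_j\Theta_j.$$
Likewise $\|V_L(\mathbf 1)\|_F^2\lesssim\Theta_L$. The blocks of $V_L(\mathbf 1)$ with $m_A\le2n_A$ have bounded norm, and each other block contributes $\lesssim\zeta_A^2$ to $\|V_L(\mathbf 1)g\|^2$. Therefore
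$$\|V_L(\mathbf 1)g\|^2\lesssim\sum_k\|g(x_k)\|^2+\Theta_L.$$
Taking norms and expectations in (15) proves the first two claims.

**Fluctuation of $Q$.** Let $R_j(i)$ be the average of $\langle g(x_i)-g(x_k),g(x_i)-g(x_l)\rangle$ over $k\ne l\in\mathcal N_j(i)$, and zero if $n_j(i)<2$. Then $|R_j(i)|\le16$, and $H_j(i)=\|g(x_i)\|^2-R_j(i)$ when $n_j(i)\ge2$. Since $c_j(i)=0$ unless both of its counts are at least two,
$$\nu Q=\sum_i\|g(x_i)\|^2-\sum_iR_L(i)-\sum_{j=1}^L2^{24K_j}G_j,\qquad G_j=\sum_iw_i^j\big(R_j(i)-R_{j-1}(i)\big),$$
where $i$ runs over anchors. The first sum has variance at most $4\nu\Delta$. The second is $O(\nu\varepsilon)$ almost surely, by Lemma B.2(1).

By the Efron–Stein inequality, $\operatorname{Var}G_j$ is at most the expected sum of the squared changes caused by deleting one observation. There are three cases, in which $A\in\mathcal P_j\cup\mathcal P_{j-1}$.

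- Deleting an anchor changes $G_j$ by at most $32|w_i^j|$. These squares sum to $\lesssim K_j\Theta_j$.
- Deleting a reference of a cell with $n_A\le3K_j$ changes $G_j$ by $\lesssim m_A\lesssim K_j\zeta_A$. These squares sum to $\lesssim K_j^3\Theta_j$.
- Deleting a reference of a cell with $n_A>3K_j$ leaves $w^j$ unchanged and changes each affected average by at most $64/n_A$. These squares sum to $\lesssim\sum_A\ell_A^2/n_A\lesssim K_j\Theta_j$, by (14).

Thus $\operatorname{Var}G_j\lesssim K_j^3N_j$. Since $K^{3/2}\le2^{2K}$, the last claim follows. □

### B.3 Proof of Theorem 5.3

*Proof.* For the upper bound, use Algorithm 1 or the zero statistic, whichever has the smaller bound.

For the lower bound, fix $\tau^*$. Since $\delta_{\tau^*}=1$, it suffices to consider estimation of $\Delta$. Before the change, let $y_\pm$ be equally likely. After it, give them probabilities $(1\pm\theta_x)/2$ at $x$. Then Assumption 3 holds and $\Delta=\gamma^2\mathbb E\theta_X^2$.

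**Parametric term.** Compare the constant functions $\theta=\sqrt r/4$ and $\theta'=\theta+\min\{\sqrt r,n^{-1/2}\}/4$. Both give models in $\mathcal M(r)$. Their Kullback–Leibler divergence is at most $n(\theta'-\theta)^2/(1-\theta^2)\le1/15$. Their values of $\Delta$ differ by at least $\gamma^2\min\{r,\sqrt{r/n}\}/8$. Le Cam's two-point method gives a lower bound of this order.

Now put $\varepsilon=\min\{r,\varepsilon_n/2\}$, which is hidden. It remains to prove a lower bound of order $\varepsilon$. Since $\min\{r,1/n\}\le\sqrt{r/n}$, we may assume that $n\varepsilon$, and hence $n$, exceeds a large absolute constant.

**Priors.** Take $S,p,v$ as in (3). Each site has $p_xv_x\le1/(n\log(1+n\varepsilon))\le\varepsilon/2$. Reserve one site $x_*$, and scale down the other weights so that $\sum_{x\ne x_*}p_xv_x=\varepsilon/2$. Sums over $x$ now exclude $x_*$. Put $\lambda_x=np_x/360$, so that
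$$\sum_x\lambda_x\le n/360,\qquad\bar G:=\sum_x\lambda_xv_x=n\varepsilon/720.$$
Under prior $i\in\{0,1\}$, draw pairs $(\Lambda_x,B_x)$ independently across sites from the $i$th law of Lemma B.6. Let $\theta_x=\pm B_x\sqrt{v_x}/2$ with independent fair signs. Set $\Lambda_{x_*}=2n$ and $\theta_{x_*}=0$, and let $F_X$ be proportional to $\Lambda$. Assumption 4 holds because, for distinct sites,
$$|\theta_x-\theta_{x'}|\le(\sqrt{v_x}+\sqrt{v_{x'}})/2\le d(x,x')^b.$$

**Separation.** Let $G=\sum_x\Lambda_xB_xv_x$. Then
$$\frac{8n\Delta}{\gamma^2}=\frac G{1+\sum_x\Lambda_x/(2n)}.$$
Lemma B.6 gives
$$\mathbb E_iG\le\bar G,\qquad\mathbb E_1G-\mathbb E_0G\ge\bar G/4,\qquad\operatorname{Var}_iG\le\bar G\log(1+n\varepsilon).$$
By the Markov and Chebyshev inequalities, with prior probability at least $17/18$ we have both $\sum_x\Lambda_x\le n/10$ and $|G-\mathbb E_iG|\le\bar G/20$. On this event,
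$$\mathbb E_iG-\bar G/10\le8n\Delta/\gamma^2\le\mathbb E_iG+\bar G/20.$$
In particular $\Delta\le\varepsilon\le r$. The ranges of $\Delta$ under the two priors are separated by at least $\gamma^2\bar G/(80n)\asymp\gamma^2\varepsilon$.

**Indistinguishability.** Consider the experiment with an independent Poisson$(\Lambda_x)$ number of post-change responses at each site, including $x_*$. Its two mixture laws are products over sites. By Lemma B.6, their $\chi^2$ divergence is at most
$$\exp\big(\bar G/(n\varepsilon)\big)-1=e^{1/720}-1.$$
Their total variation distance is therefore at most $0.02$.

Given the parameters, this experiment has at least $n$ observations with probability at least $1-2/n$. Given also their number, the observations in random order are i.i.d. from the post-change law. Keep the first $n$ and replace the first $\tau^*$ responses by fair draws from $\{y_\pm\}$. This yields a sample from the change point model. So the two mixtures in that model are within total variation distance $0.02+4/n\le0.1$.

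Threshold any estimate of $\Delta$ at the midpoint of the gap. The two error probabilities sum to at least $0.9$, and the exceptional prior events account for at most $1/9$. Hence, under one of the priors, with probability at least $1/3$ the model lies in $\mathcal M(r)$ and the estimate errs by at least half the gap. The maximal risk is thus $\gtrsim\gamma^2\varepsilon$. □

**Lemma B.6.** *Let $n\varepsilon\ge1$, $v\in(0,1]$, $z=n\varepsilon v$ and $0\le\lambda\le1/(360\log(1+z))$. There are two laws, indexed by $i=0,1$, for $(\Lambda,B)\in[0,\infty)\times\{0,1\}$ such that*
$$\mathbb E_i\Lambda=\lambda,\qquad\mathbb E_1[\Lambda B]-\mathbb E_0[\Lambda B]\ge\lambda/4,\qquad\operatorname{Var}_i(\Lambda B)\le\lambda\log(1+z).$$
*Moreover, let $P_i$ be the mixture law of a Poisson$(\Lambda)$ number of responses with probabilities $(1\pm\theta)/2$, where $\theta=\pm B\sqrt v/2$ has one common fair sign. Then*
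$$\chi^2(P_1\|P_0)\le\lambda v/(n\varepsilon).$$

*Proof.* Let $U^k$ and $\tilde U^k$ be the laws of $k$ responses given $B=0$ and $B=1$. Direct calculation gives
$$\chi_k:=\chi^2(\tilde U^k\|U^k)=\tfrac12\big\{(1+v/4)^k+(1-v/4)^k\big\}-1.$$
Thus $\chi_0=\chi_1=0$ and $\chi_k\le2^kv^2$.

**Case $z\le1$.** Take $\Lambda=\lambda$ and $B=i$. The moment conditions are immediate. Since $\log(1+z)\ge z/2$, we have $\lambda v\le1/(n\varepsilon)\le1$. Therefore
$$\chi^2(P_1\|P_0)=\cosh(\lambda v/4)-1\le(\lambda v)^2\le\lambda v/(n\varepsilon).$$

**Case $z>1$.** Put $D=\lceil\log(1+z)\rceil\le3\log(1+z)$, $a=D/30$ and $\eta=1/(4D^2)$. A polynomial $P$ of degree at most $D$ satisfies $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$, by Markov's polynomial inequality. If $P(0)=1$, it follows that $\max_{[\eta,1]}|P|\ge1/2$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[\eta,1]$ with
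$$|\mu|([\eta,1])=1,\qquad\mu([\eta,1])\ge\tfrac12,\qquad\int y^s\,d\mu=0\quad(1\le s\le D).$$

Draw $y$ from the measure $\lambda|\mu|(dy)/(ay)$, with the remaining mass placed at zero. This is possible because $\lambda/(a\eta)=120D\lambda\le1$. Set $\Lambda=ay$. Fix a Hahn decomposition of $[\eta,1]$ for $\mu$. Under law 1, let $B$ be Bernoulli$(1/2)$ if $y$ lies in the positive set, and zero otherwise. Under law 0, use the negative set. Then $\mathbb E_i\Lambda=\lambda$, $\mathbb E_i\Lambda^2\le a\lambda$, and for continuous $\psi$,
$$\mathbb E_1[B\psi(\Lambda)]-\mathbb E_0[B\psi(\Lambda)]=\frac\lambda2\int\frac{\psi(ay)}{ay}\,d\mu(y).\tag{16}$$
The moment conditions follow.

Let $w_k$ be the probability of observing $k$ responses, which is the same under both laws. Let $\beta_{ik}=\mathbb E_i[Be^{-\Lambda}\Lambda^k/k!]$, so that $0\le\beta_{ik}\le w_k/2$. On samples of size $k$,
$$P_i=w_kU^k+\beta_{ik}(\tilde U^k-U^k)\ge w_kU^k/2.$$
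Hence
$$\chi^2(P_1\|P_0)\le\sum_{k:\,w_k>0}\frac{2(\beta_{1k}-\beta_{0k})^2}{w_k}\chi_k\le v^2\sum_{k\ge2}2^k|\beta_{1k}-\beta_{0k}|.$$
By (16),
$$\beta_{1k}-\beta_{0k}=\frac\lambda2\sum_{l\ge0}\frac{(-1)^la^{k-1+l}}{k!\,l!}\int y^{k-1+l}\,d\mu.$$
For $k\ge2$, only the powers $s=k-1+l>D$ survive. Collecting these powers and using $s!\ge(s/e)^s$ gives
$$\sum_{k\ge2}2^k|\beta_{1k}-\beta_{0k}|\le\frac\lambda2\sum_{s>D}\frac{3^{s+1}a^s}{(s+1)!}\le\frac{3\lambda}2\sum_{s>D}\Big(\frac e{10}\Big)^s\le\lambda e^{-D}\le\frac\lambda z.$$
Thus $\chi^2(P_1\|P_0)\le\lambda v^2/z=\lambda v/(n\varepsilon)$. □
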